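# Model-based Reinforcement Learning for Continuous Control with Arbitrarily Rough Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret analyses in continuous control use the transition noise to smooth the value function. Fan & Ming (2021) measure this effect by a constant $C$ such that shifting the noise by $x$ moves its density by at most $C|x|$ in $L^1$. We determine what $C$ costs. Suppose that the dynamics are linear in $d_\phi$ features, and that each of the $d_s$ state coordinates receives independent noise of an arbitrary known shape. For a fixed episode length $H$, we show that the minimax regret over $T$ steps is
$$\tilde\Theta\Big(\min\Big\{T,\sqrt{D_C(D_C+d_s)T}\Big\}\Big),\qquad D_C=d_\phi\log C,$$
where the hidden factors do not depend on $C$. Thus roughness multiplies the feature dimension by $\log C$ and leaves the state dimension unchanged. The leading term of our upper bound is linear in $H$, and the bound needs no symmetry, unimodality or moment condition. The lower bound holds for symmetric noise of constant variance. We also show that such noise can force linear Bayesian regret in a scalar linear system with a Gaussian prior.

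## 1 Introduction

In model-based reinforcement learning (RL) with continuous states, the next state is commonly modeled as $W\phi(s,a)+\epsilon$, with known features $\phi$ and an unknown matrix $W$. The noise $\epsilon$ hides $W$ from the agent. It also protects the agent, because a small error in $W$ barely changes the law of the next state. For Gaussian noise these effects occur at the same scale. For other noise they can occur at very different scales.

**Regrets with Gaussian Noise.** Kakade et al. (2020) prove a frequentist bound of $\tilde O(H\sqrt{d_\phi(d_\phi+d_s+H)T})$, logarithmic in the inverse noise level, and ask for sharp lower bounds. For posterior sampling (PSRL), Fan & Ming (2021) state a Bayesian bound of $\tilde O(H^{3/2}d_\phi\sqrt T)$. Flynn et al. (2026) obtain $\tilde O(H\sqrt{\gamma_TT})$ for Gaussian process priors with information gain $\gamma_T$.

**Regrets with Other Noise.** Osband & Van Roy (2014) allow $\sigma$-sub-Gaussian noise, and pay $\sigma$ times a Lipschitz constant of the future value function. The bound of Curi et al. (2020) is exponential in $H$. Li et al. (2022) treat exponential families, with polynomial dependence on their scale parameters. Wang et al. (2024) give horizon-free bounds for general models in terms of the product of an eluder dimension and a metric entropy. Already for Gaussian noise this product has order $d_sd_\phi^2$, rather than $d_\phi(d_\phi+d_s)$.

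**Limitations on the Noise Constant.** Fan & Ming bound the Lipschitz constant of the future value function by $CH$. Combined with least squares, this gives regret proportional to $C\sigma$. Their Lemma 1 asserts that for symmetric noise $C$ depends only on the variance, which would make this factor harmless. However, for odd $M\ge3$ the symmetric density
$$p_M(y)=\tfrac12(1+\cos\pi My)\,\mathbf 1\{|y|\le1\}\tag{1}$$
has variance between $0.31$ and $1/3$, while its best constant is $\int|p_M'|=2M$. Their regret theorem assumes Gaussian noise and is not affected by this example. The example does raise a question: *is the dependence on $C$ an artifact of the analysis, or does rough noise make control harder to learn, and by how much?*

**Our Results.** **First**, for every noise with constant $C$, we give an algorithm whose regret has leading term $\tilde O(H\sqrt{D_C(D_C+d_s)T})$ (Theorem 1). This replaces the factor $C$ by $\log C$ and retains the dimension dependence of the Gaussian bound of Kakade et al. **Second**, we prove a lower bound of $\tilde\Omega(\min\{T,\sqrt{HD_C(D_C+d_s)T}\})$ for the noise (1), so the joint dependence on $C,d_\phi,d_s,T$ is optimal (Theorem 2). **Third**, no sublinear bound can depend on symmetric noise through its variance alone, even for a scalar linear system with a Gaussian prior (Theorem 3). This applies to every algorithm, including PSRL.

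The main tool is Lemma 4, which replaces the operator-norm confidence ellipsoid when the noise is arbitrary. It extends the sum of posterior variances used by Fan & Ming. Their analysis uses only one transition per episode. Our algorithm records only one, and this is what makes its errors in different state coordinates independent.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $K$ episodes of length $H$, and $T=KH\ge2$. An episode starts at $s_1\sim\rho$ in $\mathbb R^{d_s}$ and follows
$$s_{i+1}=g(s_i,a_i)+W\phi(s_i,a_i)+\epsilon_i,\qquad i=1,\dots,H.$$
The agent knows $\rho$, the reward $r(s,a)\in[0,1]$, the features $\phi(s,a)\in[-1,1]^{d_\phi}$ and the nominal model $g$. Fan & Ming use $g=0$ in their analysis and $g(s,a)=s$ in their implementation. The unknown matrix $W$ has rows $w_j$ and entries in $[-B,B]$, with $B$ known.

Policies may depend on the step. We write $P$ for the true transition kernel, $P^\pi$ for the trajectory law of a policy $\pi$, and $P^\pi f$ for the expectation of $f$ under that law. Let $V^\pi=P^\pi\sum_{i\le H}r(s_i,a_i)$. We assume that an optimal policy $\pi^*$ exists and that all functions and selections are measurable. The regret $\mathrm{Regret}(T)$ is the expected sum of $V^{\pi^*}-V^\pi$ over the $K$ policies played. Tildes hide powers of $\log((1+B)d_sd_\phi T)$, and never a function of $C$.

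### 2.2 Noise Assumption

All noise coordinates are independent, with a known density $p$ satisfying
$$\|p-p(\cdot-x)\|_1\le C|x|\qquad\text{for all }x\in\mathbb R.\tag{2}$$
Every density of bounded variation qualifies, with $C$ equal to its variation.

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and subadditive over products. It is at most $\|P-Q\|_1$ and at most $\mathrm{KL}(P\|Q)$, and $\mathrm{TV}\le\mathrm{Hel}$. Since $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$,
$$Pf\le2Qf+2\,\mathrm{Hel}^2(P,Q)\qquad\text{for }0\le f\le1.\tag{3}$$
Define $h(x)=\mathrm{Hel}(p,p(\cdot-x))$. This function is even and subadditive, and $h^2(x)\le C|x|$. It need not increase with $|x|$.

## 3 Regret Analysis

### 3.1 From Transitions to Trajectories

We compare trajectory laws directly, which avoids the Lipschitz constant of the value function.

**Lemma 1** (Accumulation of one-step errors). *Let $P,Q$ be laws of a finite random sequence. Let $e_i$ be the squared Hellinger distance between their conditional laws of the $i$th term given the past, and let $S=\sum_ie_i$. Then*
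$$\mathrm{Hel}^2(P,Q)\le10\,\mathbb E_PS,\qquad \mathrm{TV}(P,Q)\le44\,\mathbb E_P\min\{1,\sqrt S\}.$$

The first inequality is known (Jayram, 2009; Foster et al., 2024), and the second follows by a standard stopping argument. Appendix A proves both.

### 3.2 Posterior Variances for Arbitrary Noise

Set
$$\Lambda=\lceil400(1+CB)d_sd_\phi T\rceil,\qquad \eta=\frac{CBd_\phi}{\Lambda}\le\frac1{400d_sT},$$
$$\mathcal U=\frac B\Lambda\{-\Lambda^2,\dots,\Lambda^2\}^{d_\phi},\qquad D=\log|\mathcal U|=d_\phi\log(2\Lambda^2+1).$$
The grid $\mathcal U$ is fine and extends far beyond $[-B,B]^{d_\phi}$. Let $\mathcal N$ be a smallest $\Lambda^{-2}$-net of the range of $\phi$ in the sup norm, so that $\log|\mathcal N|\le D$. For a feature vector $x$, let $\bar x$ be a nearest point of $\mathcal N$.

Given a list $X$ of feature vectors, consider an auxiliary regression. Draw $u$ uniformly from $\mathcal U$, observe $Y=(u^\top x+\epsilon_x)_{x\in X}$ with independent noises of density $p$, and draw $u'$ from the posterior given $Y$. Define
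$$\sigma_X^2(x)=\mathbb E\,h^2\big((u-u')^\top x\big).$$
Like a Gaussian posterior variance, this depends only on the inputs.

**Lemma 2** (Sum of posterior variances). *Adding points to $X$ does not increase $\sigma_X^2$. For any feature vectors $x_1,\dots,x_n$ with $n\le T$,*
$$\sum_{t=1}^n\sigma^2_{(x_1,\dots,x_{t-1})}(\bar x_t)\le5D.$$

*Proof.* Given $Y$, the vectors $u,u'$ are independent and identically distributed. Therefore
$$\sigma_X^2(x)=2\min_\xi\mathbb E\big\|\sqrt{p(\cdot-u^\top x)}-\xi(Y)\big\|_{L^2}^2,$$
where the minimum is over $L^2$-valued estimators. This proves monotonicity.

Take $\xi$ to be the square root of the predictive density. Since $\mathrm{Hel}^2\le\mathrm{KL}$,
$$\sigma^2_{(x_1,\dots,x_{t-1})}(x_t)\le2I(u;Y_t\mid Y_1,\dots,Y_{t-1}).$$
By the chain rule for mutual information, these terms sum to at most $2D$. Finally, $|(u-u')^\top(x-\bar x)|\le2Bd_\phi/\Lambda$ gives $\sigma_X^2(\bar x)\le2\sigma_X^2(x)+4\eta$, and $4D+4\eta T\le5D$. ∎

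Next we turn this average-case quantity into a guarantee for each fixed weight vector. Given responses $y_x=w^\top x+\epsilon_x$ for $x\in X$, draw $v$ uniformly from $\mathcal U$. Draw $u'$ from the auxiliary posterior given the shifted responses $y_x+v^\top x$, and return $\hat w=u'-v$. If this posterior is undefined, return $0$.

**Lemma 3** (Shifted posterior sample). *Fix $X$ with $|X|\le T$ and $w\in[-B,B]^{d_\phi}$. Let $\bar w$ be obtained by rounding each coordinate of $w$ to the grid. For every $x$,*
$$\mathbb P\Big(h^2\big((\hat w-\bar w)^\top x\big)>128\,\sigma_X^2(x)\Big)\le\frac1{64}.$$

*Proof.* By (2), replacing $w$ with $\bar w$ changes the law of the responses by at most $T\eta/2\le1/800$ in total variation. The shifted responses then have weight vector $u=\bar w+v$, and $\hat w-\bar w=u'-u$. The law of $u$ is within total variation $d_\phi\Lambda/(2\Lambda^2+1)\le1/800$ of the uniform law on $\mathcal U$. For uniform $u$, Markov's inequality bounds the probability by $1/128$. The three terms sum to less than $1/64$. ∎

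**Remark.** The random shift is the classical Hunt–Stein device. It also appears as the random self-reduction of Regev (2009).

### 3.3 A Confidence Bound that is Additive in the State Dimension

Lemma 3 concerns one row and one input. Boosting every row to hold on all of $\mathcal N$ would cost a factor $d_s\log|\mathcal N|$. We instead give each row an exponential tail and add the rows before taking the union bound. This costs only $d_s+\log|\mathcal N|$.

Let $\lambda=\log_2(2d_s|\mathcal N|T^2)$ and $\beta=4d_s+2\lambda$. Define the *levels* $\mathcal L=\{1,2,4,\dots,k^*\}$, where $k^*$ is the least power of two that is at least $\lambda$. For each level $k$, maintain a partition of the inputs into $k$ initially empty *blocks*. At each level, a new input $x_t$ joins the first block $X$ that maximizes $\sigma_X^2(\bar x_t)$. After $t$ inputs, set
$$\tau_t(x)=128\max_{k\in\mathcal L}\ \frac1k\max_{X\text{ at level }k}\sigma_X^2(\bar x),\qquad b_t(x)=8\beta\tau_t(x)+4d_s\eta.$$
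Since $\lambda=O(D)$, we have
$$\Gamma:=5120\,\beta D|\mathcal L|+1=O\big(D(D+d_s)\log D\big).$$

**Lemma 4** (Confidence bound and potential bound). *Let $n\le T$.*

*(a) For every input sequence, $b_t\le b_{t-1}$ pointwise, and $\sum_{t=1}^nb_{t-1}(x_t)\le\Gamma$.*

*(b) Let $y_t=Wx_t+\epsilon_t$. Suppose that, given all of $x_1,\dots,x_n$, the noise coordinates are independent with density $p$. There is an estimated kernel $\hat P$ such that, with probability at least $1-T^{-2}$,*
$$\mathrm{Hel}^2\big(\hat P(\cdot|s,a),P(\cdot|s,a)\big)\le b_n(\phi(s,a))\qquad\text{for all }s,a.\tag{4}$$

*Proof.* (a) Blocks only grow, so Lemma 2 gives monotonicity. At each level, the largest variance at $\bar x_t$ belongs to the block that receives $x_t$. Applying Lemma 2 to each of the $k$ blocks, these largest variances sum over $t$ to at most $5kD$. Hence $\sum_t\tau_{t-1}(x_t)\le640D|\mathcal L|$. Since $4d_s\eta T\le1$, the claim follows.

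(b) Condition on the inputs, which fixes all blocks. For each row $j$ and each block $X$ at each level, compute $\hat w_{j,X}$ by Lemma 3 with fresh randomness. Estimates for different rows are independent. Within a row, so are the estimates from the blocks of any one level.

Fix a rounded input $\bar x$, and write $\tau=\tau_n(x)$, which depends only on $\bar x$. For row $j$, say that $z\in\mathbb R$ *passes level $k$* if more than half of the blocks at that level satisfy
$$h^2(z-\hat w_{j,X}^\top\bar x)\le k\tau.$$
The *rank* of $z$ is the least $k\in\mathcal L$ such that $z$ passes all levels from $k$ to $k^*$. The rank is infinite if $z$ fails level $k^*$. Let $\hat z_j(\bar x)$ be a number of least rank. Define $\hat P(\cdot|s,a)$ as the law of $g(s,a)+\hat z(\bar x)+\epsilon$, where $x=\phi(s,a)$.

Let $R_j$ be the rank of $z_j=\bar w_j^\top\bar x$. If $R_j$ is finite, both $z_j$ and $\hat z_j$ pass level $R_j$. Their majorities share a block, so
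$$h^2(\hat z_j-z_j)\le4R_j\tau.\tag{5}$$

Each block at level $k$ has $128\sigma_X^2(\bar x)\le k\tau$. By Lemma 3 and independence, $z_j$ fails that level with probability at most $2^k64^{-k/2}=4^{-k}$. The event $R_j=2k$ requires failure at level $k$. Therefore
$$\mathbb E\big[2^{R_j/2};R_j<\infty\big]\le\sqrt2+\sum_{k\ge1}2^{-k}\le4,\qquad \mathbb P(R_j=\infty)\le2^{-\lambda}.$$
The $R_j$ are independent, so Markov's inequality gives
$$\mathbb P\Big(\sum_jR_j>\beta\Big)\le d_s2^{-\lambda}+4^{d_s}2^{-\beta/2}\le\frac1{|\mathcal N|T^2}.$$

Take a union bound over $\bar x\in\mathcal N$. Rounding contributes $h^2(z_j-w_j^\top x)\le2\eta$. Together with (5), this gives
$$\sum_jh^2(\hat z_j-w_j^\top x)\le8\beta\tau+4d_s\eta=b_n(x).$$
Subadditivity over the coordinates proves (4). ∎

**Remark.** Majority votes in a metric space go back to Nemirovski & Yudin (1983); see also Hsu & Sabato (2016). Combining confidence levels follows Lepski's method as used by Devroye et al. (2016). Bounding variances by information gain follows Srinivas et al. (2012).

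### 3.4 Algorithm Description

Lemma 4(b) does not apply to whole trajectories, since each noise affects the next input. We therefore record one transition per episode, and choose policies without looking at the recorded responses. This follows the response-independent designs of Auer (2002) and Li & Scarlett (2022) for bandits.

Exploration is planned in a *guide* $Q$, a known model that may terminate the episode early. The subroutine below uses the current guide and a policy set $\Pi$. Its arguments are a set of steps $J$, a concave nondecreasing function $F:[0,\infty)\to[0,1]$, and a budget $n$.

> **Collect$(J,F,n)$.** Start with an empty dataset. Define the trajectory functions
> $$f_t=F\Big(\sum_{i\in J}b_t(\phi(s_i,a_i))\Big),$$
> with $f_t=0$ if the trajectory terminates before reaching step $\max J$. For $t=1,\dots,n$:
>
> 1. Choose $\pi_t\in\Pi$ with $Q^{\pi_t}f_{t-1}\ge\frac12\sup_{\pi\in\Pi}Q^\pi f_{t-1}$, and run it in the real system.
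> 2. For an independent uniform $i\in J$, record $x_t=\phi(s_i,a_i)$ and $y_t=s_{i+1}-g(s_i,a_i)$.
>
> Return the kernel $\hat P$ of Lemma 4, the function $b_n$, and $e=\sup_{\pi\in\Pi}Q^\pi f_n$.

The main algorithm builds a guide one step at a time, and then uses it to collect a dataset shared by all steps. Policy elimination with a crude absorbing model followed by a refined one was used for tabular MDPs by Qiao et al. (2022).

> **Algorithm 1.** Let $A=80H$, and let $\Pi$ contain all policies. Run the following phase for $n=1,2,4,\dots$ until the episodes are exhausted.
>
> 1. Start a new guide $Q$ at $s_1\sim\rho$. For $i=1,\dots,H$, let
> $$(\hat P_i,b^{(i)},\kappa_i)=\mathrm{Collect}\big(\{i\},\ z\mapsto\min\{1,Az\},\ n\big).$$
> Then extend $Q$: after $(s_i,a_i)$, it terminates with probability $\chi_i=\min\{1,Ab^{(i)}(\phi(s_i,a_i))\}$, and otherwise moves according to $\hat P_i$.
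> 2. Let $(\hat P,b,e)=\mathrm{Collect}\big(\{1,\dots,H\},\ z\mapsto\min\{1,\sqrt z\},\ Hn\big)$.
> 3. Set $\kappa=\sum_i\kappa_i$ and $\varepsilon=44(2e+60\kappa)$. Keep the policies whose value under $\hat P$ is within $2H\varepsilon$ of the supremum over $\Pi$.

Within a call, the entire input sequence is determined by earlier calls, the chosen steps, and the parts of the episodes that precede the recorded transitions. It is therefore independent of the recorded noises, and Lemma 4(b) applies. Let $\mathcal E$ be the event that (4) holds in all completed calls. Then $\mathbb P(\mathcal E^c)\le K/T^2$.

### 3.5 Regret with Arbitrary Noise

**Lemma 5** (Accuracy of one phase). *In a completed phase with parameter $n$, on $\mathcal E$ we have $\mathrm{TV}(P^\pi,\hat P^\pi)\le\varepsilon$ for all $\pi\in\Pi$. Moreover,*
$$\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]=O\big(\sqrt{\Gamma/n}+H^2\Gamma/n\big).$$

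*Proof.* Consider a call with budget $m$, and let $G=\frac1m\sum_tP^{\pi_t}f_{t-1}$. Jensen's inequality, the uniform choice of the recorded step, and Lemma 4(a) give
$$\mathbb EG\le F\Big(\frac{|J|}m\,\mathbb E\sum_tb_{t-1}(x_t)\Big)\le F\Big(\frac{|J|\Gamma}m\Big).\tag{6}$$
Let $\tilde P$ be the true model, possibly with added termination. Suppose that $\mathrm{Hel}^2(Q^\pi,\tilde P^\pi)\le\Delta$ for all $\pi\in\Pi$, for trajectories up to the state and action at step $\max J$. Termination only decreases $f_t$. Monotonicity, the choice of $\pi_t$, and (3) therefore give
$$\sup_{\pi\in\Pi}Q^\pi f_m\le\frac2m\sum_tQ^{\pi_t}f_{t-1}\le4G+4\Delta.\tag{7}$$

We now work on $\mathcal E$. In step 1, $\kappa_i$ is the supremum over $\Pi$ of the probability that $Q$ terminates at step $i$. Let $\tilde P$ be the true model with the same termination probabilities $\chi_i$. The squared Hellinger distance between the kernels of $Q$ and $\tilde P$ at step $i$ is at most
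$$(1-\chi_i)\,b^{(i)}\le\chi_i/A.$$
By Lemma 1, with the expectation taken under $Q$, we may use $\Delta=10\kappa/A$ in each of these calls. Writing $G_i$ for the value of $G$ in call $i$, (7) gives $\kappa_i\le4G_i+\kappa/(2H)$. Summing over $i$ gives $\kappa\le8\sum_iG_i$, so by (6),
$$\mathbb E[\kappa\mathbf 1_{\mathcal E}]\le640H^2\Gamma/n.\tag{8}$$

In step 2, compare $Q$ with $P$ itself. By convexity, the squared distance at step $i$ is at most $2\chi_i+\chi_i/A\le3\chi_i$. Lemma 1 gives $\mathrm{Hel}^2(Q^\pi,P^\pi)\le30\kappa$ on $\Pi$. Then (6) and (7) give $e\le4G+120\kappa$ with $\mathbb EG\le\sqrt{\Gamma/n}$. Together with (8), this bounds $\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]$.

Finally, the second part of Lemma 1, (4) and (3) yield
$$\mathrm{TV}(P^\pi,\hat P^\pi)\le44\,P^\pi f_{Hn}\le44(2e+60\kappa)=\varepsilon.\qquad∎$$

**Theorem 1.** *For every noise density satisfying (2) and every $W$ with entries in $[-B,B]$, Algorithm 1 has*
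$$\mathrm{Regret}(T)=O\big(H\sqrt{\Gamma T}+H^4\Gamma\log T\big).$$
*Here $\Gamma=O(D(D+d_s)\log D)$ and $D=O\big(d_\phi\log((1+CB)d_sd_\phi T)\big)$. All implied constants are universal.*

*Proof.* On $\mathcal E$, Lemma 5 shows that all values on $\Pi$ are estimated within $H\varepsilon$. Hence $\pi^*$ is never removed, and every surviving policy is $4H\varepsilon$-optimal. The next phase has at most $4Hn$ episodes, so its expected regret on $\mathcal E$ is at most
$$16H^2n\,\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]=O\big(H^2\sqrt{\Gamma n}+H^4\Gamma\big).$$
Sum this over the powers of two $n\le K/(2H)$. The first phase contributes at most $2H^2$, and $\mathcal E^c$ contributes at most $1$. ∎

**Remark.** The bound is frequentist, so it also holds for every prior on the box. A standard Gaussian prior is covered by taking $B=O(\sqrt{\log(d_sd_\phi T)})$, since $W$ then lies outside the box with probability at most $1/T$.

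## 4 Lower Bounds

### 4.1 Extracting Many Parameters from One Weight

Let $C\ge6$, $B=1$ and $H\ge2$. Use the noise (1), where $M$ is the largest odd integer with $M\le C/2$. Define
$$N=\max\Big\{1,\Big\lfloor\frac{\log M}{\log(100K)}\Big\rfloor\Big\},\qquad D_0=d_\phi N.$$
We make each weight behave like $N$ unrelated weights. The digit encoding is the one behind the infinite VC dimension of $x\mapsto\sin wx$ and the modulus–dimension tradeoff of Brakerski et al. (2013).

We need two properties of $p_M$. If $x_0$ is a multiple of the period $2/M$, the shifted and unshifted densities agree on their common support, so $h^2(x_0)\le|x_0|$. Also $\|(\sqrt{p_M})'\|_2=\pi M/2$, so $h(\delta/(\pi M))\le|\delta|/2$. Hence
$$h^2\Big(x_0+\frac\delta{\pi M}\Big)\le2|x_0|+\frac{\delta^2}2.\tag{9}$$
Moreover, $\pi M\epsilon$ modulo $2\pi$ has density $(1+\cos)/(2\pi)$. Integrating it gives
$$\mathbb E\,\mathrm{sign}\sin(\psi+\pi M\epsilon)=\tfrac2\pi\sin\psi.\tag{10}$$

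Fix an integer $q\in[30,100K]$, a set $I\subseteq\{1,\dots,d_\phi\}\times\{1,\dots,N\}$, and $m\le d_s$. For $\theta\in\{\pm1\}^{m\times I}$ and $z\in\{0,\pm1\}^I$, extended by zero to all other indices, put
$$W_{ji}=\sum_n\theta_{j,(i,n)}q^{-n},\qquad x(z)_i=\frac2M\sum_nz_{(i,n)}q^{n-1}.$$
Then $|W_{ji}|\le2/q$. Also $|x(z)_i|\le1$, because $M\ge3$ and because $M\ge(100K)^N$ whenever $N\ge2$.

**Lemma 6** (Digit encoding). *(a) Modulo $2\pi$, the phase $\pi M(Wx(z))_j$ equals*
$$\psi_j=\frac{2\pi}q\sum_{l\in I}\tilde\theta_{jl}z_l,$$
*where $\tilde\theta$ does not depend on $z$ and $|\tilde\theta_{jl}-\theta_{jl}|\le1/2$.*

*(b) Flipping one entry of $\theta$ changes the law of $Wx(z)+\epsilon$ by at most $178/q^2+0.002/K$ in squared Hellinger distance. Averaged over a uniformly random coordinate vector $z$, the change is at most $178/(q^2|I|)+0.002/K$.*

*Proof.* We have
$$\pi M(Wx(z))_j=2\pi\sum_{i,n,n'}\theta_{j,(i,n')}z_{(i,n)}q^{n-1-n'}.$$
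Terms with $n>n'$ are multiples of $2\pi$. This proves (a) with $\tilde\theta_{j,(i,n)}=\sum_{n'\ge n}\theta_{j,(i,n')}q^{n-n'}$.

Flipping $\theta_{j,(i,n')}$ affects only coordinate $j$. The terms with $n>n'$ shift it by a multiple $x_0$ of the period. This shift is zero if $N=1$, and otherwise $|x_0|\le8q^{N-2}/M\le8/(100K)^2$. The remaining terms change the phase by
$$\delta=\pm\frac{4\pi}q\sum_{n\le n'}z_{(i,n)}q^{n-n'}.$$
Thus $\delta^2\le(6\pi/q)^2$. The sum of $\delta^2$ over all coordinate vectors $z$ obeys the same bound. Now apply (9). ∎

### 4.2 Optimality of the Upper Bound

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $C\ge6$, $H\ge2$ and $d_s,d_\phi,K\ge1$, there is a problem with $B=1$ and noise (1) on which every algorithm has, for some $W$,*
$$\mathrm{Regret}(T)\ge c\min\Big\{T,\sqrt{HD_0(D_0+d_s)T}\Big\}.$$

*Proof.* We give two constructions, both analyzed by the usual hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24). In each, the first transition has feature $x(z)$, later transitions have feature $0$, and *success* is a function of $(a_1,s_2)$. Write $\xi_j=\mathrm{sign}\sin(\pi Ms_{2,j})$.

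Both constructions have $|(Wx(z))_1|<1$. We let $g$ vanish outside the first coordinate, where it takes values in $4\mathbb Z$. Its value can then be read exactly from the next state, and it does not affect any phase. So $g$ can write a label from any finite set into the state. Initial states carry labels of their own. The first transition stores $a_1$, and later transitions store whether success occurred. A reward depending only on the state can therefore give the return $(H-1)\mathbf 1\{\text{success}\}$.

Draw $\theta$ uniformly. We will choose $q$ so that Lemma 6(b) bounds the effect of one flip by $1/(4K)$ per episode. The Hellinger affinity between the two histories is then at least $(1-1/(8K))^K\ge7/8$. Their total variation distance is at most $1/2$. Consequently,
$$\text{any guess of a given entry of }\theta\text{ is wrong with probability at least }1/4.\tag{11}$$

*Construction 1.* Take $m=1$, $|I|=\min\{D_0,\lfloor\sqrt K\rfloor\}$ and $q=\lceil30\sqrt K\rceil$. The action is $z\in\{\pm1\}^I$, and success means $\xi_1=1$. By (10), success has probability $\frac12+\frac1\pi\sin\psi_1$, where $|\psi_1|\le3\pi|I|/q<1/3$.

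The best action is $z=\theta_1$. Each wrong sign lowers $\psi_1$ by at least $2\pi/q$, and hence lowers the success probability by at least $1/q$. By (11), the regret is at least
$$\frac{(H-1)K|I|}{4q}=\Omega\big(H\min\{K,D_0\sqrt K\}\big).$$
This proves the theorem when $D_0>\sqrt K$.

*Construction 2.* Suppose that $D_0\le\sqrt K$. Take $|I|=D_0$ and $q=\lceil30\sqrt{K/D_0}\rceil$. Let $m$ be the largest odd integer not exceeding $\min\{d_s,K/D_0\}$. The initial state displays a uniform index $l\in I$, and $z$ is the corresponding coordinate vector. The action is $v\in\{\pm1\}^m$, and success means $\sum_{j\le m}v_j\xi_j>0$.

Given $\theta$ and $l$, the signs $\xi_j$ are independent. By (10), their means $\mu_j$ have sign $\theta_{jl}$ and satisfy $1/q\le|\mu_j|\le6/q$. In particular $\sum_j\mu_j^2\le1/25$.

Correcting a wrong $v_j$ raises the success probability by $|\mu_j|$ times the probability that the other $m-1$ terms sum to zero. Pair each balanced sign pattern with its negative, and apply the inequality of arithmetic and geometric means. The probability of a zero sum is then at least
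$$\binom{m-1}{(m-1)/2}2^{1-m}\prod_j\sqrt{1-\mu_j^2}=\Omega(m^{-1/2}).$$
By (11), at least $m/4$ signs are wrong on average. The regret is therefore
$$\Omega\big(HK\sqrt m/q\big)=\Omega\big(H\min\{K,\sqrt{d_sD_0K}\}\big).$$
Taking the harder construction completes the proof. ∎

**Corollary** (Minimax regret). *Fix $H\ge2$ and $B=1$. For $C\ge6$, the minimax regret over the problems of Section 2 is $\tilde\Theta(\min\{T,\sqrt{D_C(D_C+d_s)T}\})$, where $D_C=d_\phi\log C$.*

*Proof.* We have $D=O(D_C\log(d_sd_\phi T))$ and $D_0=\Omega(D_C/\log T)$. Theorem 2 gives the lower bound. For the upper bound, regret never exceeds $T$, which suffices if $D>T$. Otherwise $\log D\le\log T$, and we apply Theorem 1 together with $\min\{T,\Gamma\}\le\sqrt{\Gamma T}$. ∎

**Remark.** For $H=2$ and $d_s=1$, Construction 1 needs no nominal model: take $g=0$ and start at $s_1=4$. A single unknown weight then costs $\tilde\Omega(\min\{T,\sqrt T\log C\})$.

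### 4.3 Symmetric Noise under a Gaussian Prior

**Theorem 3.** *For every $K$ there exist a bounded symmetric noise density with variance in $[1/4,1/2]$, a finite action set in $[0,1]$, and a reward $r(s)\in\{0,1\}$ with the following property. In the system $s'=wa+\epsilon$, with $w\sim\mathcal N(0,1)$ and $H=2$, every algorithm has Bayesian regret at least $K/2$.*

*Proof.* Let $\alpha=1/(48K)$ and $n=72K$, and write $\|\cdot\|$ for the distance to the nearest integer. We choose a large integer $q$, and then a much larger integer $M$. The actions are $a_l=q^l/M$ for $l=1,\dots,n$.

The noise is $(U+\zeta)/M$, where $U$ is uniform on $\{-M,\dots,M\}$ and $\zeta$ is independent and uniform on $[-\alpha,\alpha]$. Its variance tends to $1/3$ as $M\to\infty$. The reward is $r(s)=\mathbf 1\{\|Ms\|\le2\alpha\}$, and the initial state has reward zero.

Let $\theta_l$ be the fractional part of $wq^l$. Action $l$ gives $Ms'=\lfloor wq^l\rfloor+U+\theta_l+\zeta$. Deleting the integer $\lfloor wq^l\rfloor$ changes this law by at most $(|w|q^n+1)/(2M+1)$ in total variation.

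For a nonzero integer vector $k$, the Fourier coefficient of $(\theta_l)_{l\le n}$ is $\exp(-2\pi^2(\sum_lk_lq^l)^2)$, which tends to zero as $q\to\infty$. Thus $\theta$ converges weakly to the uniform law on $[0,1]^n$, and can be coupled to converge almost surely. The law of $\theta_l+\zeta$ is continuous in $\theta_l$ in total variation. Hence, uniformly over algorithms, the law of the $2K$ transitions is arbitrarily close to that of a model which returns $U+\theta_l+\zeta$ with independent uniform $\theta_l$.

In this model, an action can yield reward only if $\|\theta_l\|\le3\alpha$. Each newly tried action has this property with probability $6\alpha$. The agent is therefore ever rewarded with probability at most $12K\alpha=1/4$.

An action with $\|\theta_l\|<\alpha$ always yields reward, and one exists with limiting probability $1-(1-2\alpha)^n\ge1-e^{-3}$. Since $1-e^{-3}-1/4>1/2$, the claim holds for large $q$ and $M$. ∎

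### 4.4 Discussion

The leading terms of Theorems 1 and 2 differ by a factor $\sqrt H$, and Theorem 1 has an additive term that is polynomial in $H$. We have not determined the optimal dependence on the episode length.

Algorithm 1 is a statistical construction and is not computationally efficient. It requires a known reward, a known noise density and independent noise coordinates.

Both lower bounds apply to PSRL, but our upper bound does not. PSRL selects its inputs using all earlier responses, which Lemma 4(b) excludes. Whether it attains the same rate for arbitrary noise remains open.

## 5 Conclusion

The noise constant $C$ is a real source of difficulty, and symmetry and variance do not control it. Its cost is nevertheless only logarithmic. At any fixed episode length, the minimax regret has the same form as the known Gaussian upper bound, with $d_\phi\log C$ features in place of $d_\phi$.

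## References

- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. Classical hardness of learning with errors. *STOC*, 2013.
- Curi, S., Berkenkamp, F., and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.
- Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.
- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. *ICML*, 2026. arXiv:2603.08287.
- Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.
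- Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, G., Li, J., Kabra, A., Srebro, N., Wang, Z., and Yang, Z. Exponential family model-based reinforcement learning via score matching. *NeurIPS*, 2022.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. *NeurIPS*, 2014.
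- Qiao, D., Yin, M., Min, M., and Wang, Y.-X. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 2012.
- Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## Appendix A: Proof of Lemma 1

Let the sequence have length $n$ and conditional densities $p_i,q_i$. Put $Z_i=\prod_{l\le i}\sqrt{q_l/p_l}$, and take all expectations under $P$. Then $Z_i^2$ is a supermartingale, and
$$\mathbb E[Z_i\mid\text{past}]=Z_{i-1}(1-e_i/2),\qquad \mathrm{Hel}^2(P,Q)=2-2\mathbb EZ_n.$$
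For every stopping time $\nu\le n$, it follows that
$$\mathbb E(Z_\nu-1)^2\le2-2\mathbb EZ_\nu=\mathbb E\sum_{i\le\nu}Z_{i-1}e_i.$$
Let $\nu'$ be the minimum of $\nu$ and the first time that $Z_i\ge2$. Then
$$Z_{\nu'}-Z_\nu\le Z_{\nu'}\mathbf 1\{Z_{\nu'}\ge2\}\le2(Z_{\nu'}-1)^2.$$
Since $Z_{i-1}<2$ for $i\le\nu'$, we obtain
$$\mathbb E(Z_\nu-1)^2\le2-2\mathbb EZ_\nu\le5(2-2\mathbb EZ_{\nu'})\le10\,\mathbb E\sum_{i\le\nu}e_i.\tag{12}$$
Taking $\nu=n$ proves the first claim.

For $x\in(0,1]$, let $\nu$ be the last index $i\in\{0,\dots,n\}$ with $e_1+\dots+e_i\le x^2$. This is a stopping time, because $e_{i+1}$ is known at time $i$. By (12) and Markov's inequality,
$$\mathbb P(1-Z_n>x)\le\mathbb P(S>x^2)+\frac{10\,\mathbb E\min\{S,x^2\}}{x^2}\le11\,\mathbb E\min\{1,S/x^2\}.$$
Now $\int_0^1\min\{1,S/x^2\}\,dx\le2\min\{1,\sqrt S\}$. Integrating over $x$ gives
$$\mathrm{TV}(P,Q)=\mathbb E(1-Z_n^2)_+\le2\,\mathbb E(1-Z_n)_+\le44\,\mathbb E\min\{1,\sqrt S\}.\qquad∎$$
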